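\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\title{Optimal Features for Variational Gaussian Processes:\\ A Ridge Path View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational Gaussian process (GP) approximation is determined by $M$ features, which may be any continuous linear functionals of the process. We ask which features minimise the Kullback-Leibler divergence to the posterior once the data have been observed, and answer this exactly for regression with Gaussian noise. For generic data the least divergence is a max-min over two scalars, and the optimal features are $M$ kernel ridge regression fits, of which $M-1$ have negative regularisation parameters interlacing the negated kernel spectrum. Although the objective can have spurious local optima, a one-dimensional search finds features that are globally optimal to any prescribed accuracy.
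\end{abstract}

\section{Introduction}\label{sec:intro}
Variational inference replaces a Gaussian process (GP) posterior, which depends on $N$ observations, by a measure that differs from the prior only through $M$ \emph{features} \citep{titsias2009,matthews2016}. The features are variational parameters. They should therefore be chosen by minimising the Kullback-Leibler (KL) divergence to the posterior or, equivalently, by maximising the evidence lower bound (ELBO).

In practice the search is confined to a parametric class, such as inducing points, inter-domain features \citep{lazaro2009} or Fourier features \citep{hensman2018}. \citet{wild2022} placed these classes in one framework, in which the GP is a random element of a Banach space $E$ and a feature is any member of the dual $E^*$. They also showed that each choice of features turns the variational mean into a Nystr\"om approximation of kernel ridge regression (KRR). Their framework invites a question that cannot be posed within a single class. Which $M$ members of $E^*$ are best?

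The difficulty is that one subspace has two jobs. The posterior covariance is best served by the leading eigenvectors of the kernel matrix, whereas the posterior mean requires a direction that depends on the responses. The ELBO trades these against each other through a non-concave function of a subspace, with $M(N-M)$ degrees of freedom.

\textbf{Contributions:} We solve this problem for Gaussian likelihoods. Theorem \ref{thm:value} gives the least divergence for every data set and every $M$. Theorem \ref{thm:features} identifies all optimal feature spaces for generic data. They are spanned by $M$ points of the KRR regularisation path, and for $M<N$ they contain neither an eigenvector of the kernel matrix nor the posterior mean. Theorem \ref{thm:algorithm} shows that $O(1/\varepsilon)$ scalar convex problems, up to a logarithmic factor, give features whose divergence is at most $1+\varepsilon$ times the optimum plus $\varepsilon^2$.

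\textbf{Existing work:} \citet{burt2020} proved a spectral lower bound on the divergence, and showed that eigenvector features minimise their upper bounds. The closest work is \citet{xun2026}, who also allows arbitrary features chosen after seeing the data. That paper sandwiches the divergence of a given subspace within a factor two, determines the required number of features to within one, and computes the least divergence for the worst response. For a given response it provides upper and lower bounds. Section \ref{subsec:problem} shows that each can be off by an arbitrarily large factor.

In linear inverse problems, \citet{spantini2015} and \citet{carere2025} find optimal low-rank approximations when the mean and covariance can be treated separately. \citet{giraldi2018} optimise projections of the observations numerically. The divergence in the opposite direction leads to a different objective \citep{li2024,chen2024}, which is not considered here.

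Two older ideas anticipate the form of our answer. A single regressor that trades fit against variance is proportional to a ridge regressor \citep{bjorkstrom1999}, which accounts for the ridge form when $M=1$. In model reduction, first-order optimality conditions likewise produce spans of resolvent vectors, known as rational Krylov spaces \citep{gugercin2008}. The main task here is to determine which such space is the global optimum.

\section{Variational Inference with General Features}\label{sec:setting}
We use the notation of \citet{wild2022}. Let $F\sim\calN(0,C)$ be a Gaussian random element with law $P$ in a separable Banach space $E$. For tuples $S,T$ of elements of $E^*$, let $C_{ST}$ be the matrix with entries $\mathrm{Cov}[(F,S_i)_E,(F,T_j)_E]$. We observe the value $y\in\bbR^N$ of
\begin{align*}
Y_n=(F,D_n)_E+\epsilon_n,\qquad n=1,\ldots,N,
\end{align*}
where $D_n\in E^*$ and the $\epsilon_n\sim\calN(0,\sigma^2)$ are independent of each other and of $F$. Standard GP regression is the case $E=C(\calX,\bbR)$ and $D_n=\delta_{x_n}$.

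Let $K\coloneqq C_{DD}$ have eigenvalues $\kappa_1\ge\dots\ge\kappa_N>0$. A singular $K$ is handled by replacing $\bbR^N$ with its range and $N$ with its rank. We call the data \emph{generic} if no eigenvector of $K$ is orthogonal to $y$. This forces the $\kappa_j$ to be distinct, and when they are distinct it holds for almost every $y$.

\textbf{Variational family:} Take features $L=(L_1,\ldots,L_M)\in(E^*)^M$ with $C_{LL}$ invertible and $1\le M\le N$. The candidates are the measures $Q$ under which $(F,L)_E$ has an arbitrary non-degenerate Gaussian law and $F$ given $(F,L)_E$ has the same law as under $P$.

\textbf{Objective:} Let $\Delta(L)$ be the minimum of $KL(Q,P^{F|Y=y})$ over these candidates. By \citet{titsias2009}, in the generality of \citet{wild2022}, we have $\Delta(L)=\log p(y)-\calL(L)$, where
\begin{align}
\calL(L)=\log\calN(y\,|\,0,K_L+\sigma^2I)-\frac{\tr(K-K_L)}{2\sigma^2},\qquad K_L\coloneqq C_{DL}C_{LL}^{-1}C_{LD}.\label{eq:elbo}
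\end{align}
The quantity of interest is $\Delta_M\coloneqq\inf_L\Delta(L)$.

\textbf{Feature spaces:} Identify the functional $\sum_n\alpha_nD_n$ with the vector $K^{1/2}\alpha\in\bbR^N$, so that prior covariance becomes the Euclidean inner product. In these coordinates the posterior has precision $B$ and mean $\widetilde m=B^{-1}b$, where
\begin{align*}
B\coloneqq I+\sigma^{-2}K,\qquad b\coloneqq\sigma^{-2}K^{1/2}y.
\end{align*}
The eigenvalues of $B$ are $\beta_j=1+\kappa_j/\sigma^2$, and every pair $(B,b)$ with $B\succ I$ arises from some data. For a subspace $V\subset\bbR^N$ with orthogonal projection $\Pi_V$, put $B_V\coloneqq\Pi_VB|_V$, $b_V\coloneqq\Pi_Vb$ and
\begin{align*}
\Phi(V)\coloneqq\ip{b_V}{B_V^{-1}b_V}+\tr\psi(B_V),\qquad\psi(z)\coloneqq z-1-\log z.
\end{align*}

\begin{lemma}\label{lem:reduction}
Features that span $V\subset\bbR^N$ have divergence $\Delta(V)$ given by
\begin{align}
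2\Delta(V)=\Phi(\bbR^N)-\Phi(V)=\tr\psi(B)-\tr\psi(B_V)+\min_{f\in V}\ip{f-\widetilde m}{B(f-\widetilde m)}.\label{eq:split}
\end{align}
The infimum $\Delta_M$ is attained, and every minimiser agrees $P$-almost surely with features of this kind.
\end{lemma}

This reduction is known \citep[Sections 2 and 3]{xun2026}, and a short proof is included in the Supplement. It leaves us to find
\begin{align*}
\Phi_M\coloneqq\max_{\dim V=M}\Phi(V)=\Phi(\bbR^N)-2\Delta_M.
\end{align*}

\subsection{The problem with the spectral view}\label{subsec:problem}
The difference of traces in \eqref{eq:split} is minimised by the $M$ leading eigenvectors of $B$, and the last term vanishes when $\widetilde m\in V$. Using $M-1$ leading eigenvectors together with $\widetilde m$ for the upper bound, one obtains
\begin{align}
\sum_{j=M+1}^N\psi(\beta_j)\le2\Delta_M\le\sum_{j=M}^{N-1}\psi(\beta_j).\label{eq:known}
\end{align}
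These bounds are due to \citet{burt2020} and \citet[Theorem 3.2]{xun2026} respectively. \citet[Equation 10]{xun2026} improves the lower bound to the sum of the $N-M$ smallest eigenvalues of $\psi(B)+\widetilde m\widetilde m^\top$. Three examples with $M=1$ show what remains to be done.

First, both constructions can be far from optimal. Take $B=\mathrm{diag}(n^3,n^2,2)$ and $\widetilde m=(n,\sqrt n,n)$ with $n$ large. The line through $(n,\sqrt n,0)$ has $B_V\ge n^3-n^2$, so \eqref{eq:split} gives $2\Delta_1\le4n^2$. Every eigenvector leaves at least $n^3$ in the last term of \eqref{eq:split}. The line through $\widetilde m$ has $B_V\le n^3/2+n^2$, so its divergence is also of order $n^3$.

Secondly, the improved lower bound can be far too small. For $B=\mathrm{diag}(n^2,n)$ and $\widetilde m=(\sqrt n,\sqrt n)$ it is at most $2n$. However, every line makes an angle of at least $\pi/8$ with either the first axis or $\widetilde m$, so \eqref{eq:split} is at least a constant multiple of $n^2$.

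Thirdly, local search can fail. Take $B=\mathrm{diag}(4,2)$ and $b=(0,2)$. A line with $B_V=\beta\in[2,4]$ has $\Phi(V)=8/\beta-2+\psi(\beta)$. This function is convex and has derivative $1/4$ at $\beta=4$. The leading eigenvector is thus a strict local maximum with value $3-\log4$, while $\Phi_1=3-\log2$. A spurious local maximum persists under small perturbations of $b$, so it also occurs for generic data.

\section{An Exact Formula for the Least Divergence}\label{sec:value}
In this section the search over subspaces is replaced by a search over rank-one perturbations of $B$. Define
\begin{align*}
\calA\coloneqq\{(s,u)\in\bbR\times\bbR^N:\ s\le1/\beta_1,\ (I-sB)^{1/2}u=b\}.
\end{align*}
For generic data $\calA$ is simply the curve
\begin{align*}
u=u_s\coloneqq(I-sB)^{-1/2}b,\qquad s<1/\beta_1.
\end{align*}
The endpoint $s=1/\beta_1$ occurs only when $b$ is orthogonal to the leading eigenspace, as in the hard case of the trust region problem \citep{more1983}. For $t>0$ let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $B-tuu^\top$. They satisfy $\beta_{j+1}\le\lambda_j\le\beta_j$ for $j<N$. Set
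\begin{align}
\Psi_M(s,u,t)\coloneqq(t-s)\|u\|^2+\psi(1/t)+\sum_{j=1}^{M-1}\psi(\lambda_j),\label{eq:Psi}
\end{align}
and write $\Psi_M(s,t)$ when $u=u_s$.

\begin{theorem}\label{thm:value}
Let $1\le M\le N$.
\begin{enumerate}
\item For all data,
\begin{align}
2\Delta_M=\Phi(\bbR^N)-\max_{(s,u)\in\calA}\ \min_{t>0}\ \Psi_M(s,u,t).\label{eq:main}
\end{align}
\item For generic data and $s<1/\beta_1$, the function $\Psi_M(s,\cdot)$ is strictly convex on $(0,1]$. Let $t(s)$ be its minimiser over
\begin{align*}
[t_0(s),1],\qquad t_0(s)\coloneqq\big(1+\ip{u_s}{B^{-1}u_s}\big)^{-1},
\end{align*}
and let $J(s)\coloneqq\Psi_M(s,t(s))$. Then $\Phi_M=\max_{s<1/\beta_1}J(s)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{supp:value} of the Supplement. The idea is to evaluate \eqref{eq:Psi} inside a candidate space $V$, with $(B_V,b_V)$ in place of $(B,b)$. The result differs from $\Phi(V)$ by an explicit scalar. One value of $s$ makes this scalar non-negative for all $t$, and for every $s$ it is non-positive at stationary points in $t$. Eigenvalue comparisons between $V$ and $\bbR^N$ then give the two inequalities in \eqref{eq:main}.

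The number of features enters \eqref{eq:Psi} only through the length of the sum. This gives a termwise version of \eqref{eq:known}.

\begin{corollary}\label{cor:gain}
For all data and $1\le M<N$,
\begin{align*}
\psi(\beta_{M+1})\le2(\Delta_M-\Delta_{M+1})\le\psi(\beta_M).
\end{align*}
In particular $M\mapsto\Delta_M$ is convex.
\end{corollary}

\subsection{Example: A Single Feature}
For $M=1$ the inner minimum is attained at $t=1/\beta$, where $\beta\ge1$ solves $\beta(\beta-1)=\|u\|^2$. Hence
\begin{align*}
\Phi_1=\max_{(s,u)\in\calA}\big\{2(\beta-1)-\log\beta-s\|u\|^2\big\}.
\end{align*}
In the third example of Section \ref{subsec:problem}, the choice $s=-1/2$ gives $\|u\|^2=2$ and $\beta=2$, and returns the global value $3-\log2$.

\section{Optimal Features and Kernel Ridge Regression}\label{sec:features}
We now describe the features that attain \eqref{eq:main}. Whenever $K+\rho I$ is invertible, define the \emph{ridge feature}
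\begin{align*}
R_\rho\coloneqq\sum_{n=1}^N\big[(K+\rho I)^{-1}y\big]_nD_n\in E^*,
\end{align*}
and put $R_\infty\coloneqq\sum_ny_nD_n$. In standard GP regression with kernel $k$, the function $CR_\rho=k_{\cdot X}(k_{XX}+\rho I)^{-1}y$ is the KRR fit with parameter $\rho$. The posterior mean corresponds to $\rho=\sigma^2$.

For generic data and $s<1/\beta_1$, let $\lambda_j$ be the eigenvalues of $B-t(s)u_su_s^\top$ and set
\begin{align}
\rho_0\coloneqq\sigma^2(1-1/s),\qquad\rho_j\coloneqq\sigma^2(1-\lambda_j),\quad j=1,\ldots,M-1,\label{eq:rho}
\end{align}
with $\rho_0=\infty$ if $s=0$. Let $L(s)\coloneqq(R_{\rho_0},\ldots,R_{\rho_{M-1}})$, and let $V_s\subset\bbR^N$ be the span of these features.

\begin{theorem}\label{thm:features}
Let the data be generic and $1\le M<N$.
\begin{enumerate}
\item The optimal feature spaces are exactly the spaces $V_s$ for which $s$ maximises $J$.
\item For every $s<1/\beta_1$ we have $\rho_0\notin[-\kappa_1,\sigma^2]$ and
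\begin{align*}
-\kappa_1<\rho_1<-\kappa_2<\dots<-\kappa_{M-1}<\rho_{M-1}<-\kappa_M.
\end{align*}
The space $V_s$ contains no eigenvector of $K$ and does not contain $\widetilde m$.
\item If $s\ne0$ and $L=L(s)$, then every off-diagonal entry of $C_{LL}$ equals $-s/t(s)$. Moreover $C_{LL}+\sigma^{-2}C_{LD}C_{DL}$ is the sum of a diagonal matrix and a matrix of rank at most two.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{supp:features} of the Supplement. Combined with \citet[Theorem 1]{wild2022}, the first statement shows that KRR enters twice. The best variational mean is a Nystr\"om KRR estimator, and its basis functions are themselves KRR fits to the same data. By the second statement this mean is never the exact posterior mean, although the single feature $R_{\sigma^2}$ would reproduce it. The ELBO always gives up some accuracy in the mean to improve the covariance.

The third statement concerns the two matrices that are inverted in the variational predictions. \citet{hensman2018} designed Fourier features so that $C_{LL}$ is diagonal plus low rank. Optimal features have this structure for every kernel.

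\section{Global Optimisation of the Features}\label{sec:algorithm}
It remains to maximise $J$. A geometric grid is enough, and its spacing need not depend on the data. Let $b_1$ be the coordinate of $b$ along the leading unit eigenvector of $B$, and put
\begin{align}
\delta_-\coloneqq\frac{b_1^2}{\beta_1^3},\qquad\delta_+\coloneqq\frac{\|b\|^2}{\beta_N-1},\qquad\Lambda\coloneqq\log\frac{\delta_+}{\delta_-}.\label{eq:range}
\end{align}

\begin{theorem}\label{thm:algorithm}
Let the data be generic, $1\le M<N$ and $0<h\le1$. Let $\widehat s$ maximise $J$ over the points
\begin{align*}
s_i=1/\beta_1-\delta_+e^{-ih},\qquad i=0,1,\ldots,\lfloor\Lambda/h\rfloor.
\end{align*}
Then
\begin{align*}
\Delta\big(L(\widehat s)\big)\le e^{2h}\big(\Delta_M+h^2/2\big).
\end{align*}
\end{theorem}

The proof is in Section \ref{supp:algorithm} of the Supplement. For $0<\varepsilon\le1$, the choice $h=\varepsilon/3$ gives divergence at most $(1+\varepsilon)\Delta_M+\varepsilon^2/9$ from at most $1+3\Lambda/\varepsilon$ evaluations of $J$. This count involves neither $M$ nor the gaps between eigenvalues. Each evaluation is a strictly convex problem in one variable, and once $B$ is diagonalised its objective requires $M-1$ roots of a rational equation with $N$ terms. We count exact solutions of these problems and do not analyse rounding errors.

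\subsection{Compressing a Given Set of Features}
Diagonalising $B$ costs $O(N^3)$, so the unrestricted optimum is a benchmark and does not accelerate inference. The same method also finds the best $M$ linear combinations of any given $N'$ features $L'$, for example inducing points or Fourier features. Normalise them so that $C_{L'L'}=I$, suppose that $C_{DL'}$ has rank $N'$, and set
\begin{align*}
B'=I+\sigma^{-2}C_{L'D}C_{DL'},\qquad b'=\sigma^{-2}C_{L'D}y.
\end{align*}
The calculation behind \eqref{eq:split} shows that a subspace $V\subset\bbR^{N'}$ has divergence $\Delta(L')+\frac12(\Phi'(\bbR^{N'})-\Phi'(V))$, where $\Phi'$ is formed from $(B',b')$. Our analysis of $\Phi$ applies to any pair with $B'\succ I$. The matrix computations now cost $O(NN'^2)$, the same order as fitting the model with features $L'$.

\section{Conclusion}
When features range over the whole dual space, the ELBO for Gaussian regression can be maximised exactly. For generic data the optimal features lie on the KRR regularisation path, continued to negative parameters, and a search over one scalar locates them. Their advantage over spectral constructions can be an arbitrarily large factor. By \eqref{eq:known}, however, the advantage over eigenvectors augmented with the posterior mean is at most $\psi(\beta_M)/2$, so it matters most when the spectrum drops quickly after the $M$th eigenvalue. The proofs rely on the responses entering through a single vector $b$, and do not cover non-Gaussian likelihoods or several response vectors sharing one set of features.

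\newpage
\begin{center}
\textbf{\Large Supplement}
\end{center}

\section{Proof of Section \ref{sec:setting}: Variational Inference with General Features}
Throughout the Supplement we use that $\psi\ge0$, with equality only at $1$, and that $0<\psi'<1$ on $(1,\infty)$. We also write
\begin{align}
q(V)\coloneqq\ip{b_V}{B_V^{-1}b_V}=\max_{f\in V}\big\{2\ip bf-\ip f{Bf}\big\}.\label{eq:q}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
By \eqref{eq:elbo}, up to a constant that does not depend on $L$,
\begin{align}
2\calL(L)=-y^\top(K_L+\sigma^2I)^{-1}y+\tr\psi(I+\sigma^{-2}K_L).\label{eq:monotone}
\end{align}
This is strictly increasing in $K_L$ for the positive semi-definite order. Since $K_L$ depends only on the span of $L$, we may assume $C_{LL}=I$. Put $W=K^{-1/2}C_{DL}$. Then $K_L=K^{1/2}WW^\top K^{1/2}$, and $I-W^\top W\succeq0$ is the covariance matrix of $(F,L)_E-C_{LD}K^{-1}(F,D)_E$.

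Suppose $W^\top W=I$. The features then agree almost surely with the functionals represented by the columns of $W$. Let $V$ be their span. The Woodbury identity turns the first term of \eqref{eq:monotone} into $q(V)-\|y\|^2/\sigma^2$. The non-zero eigenvalues of $\sigma^{-2}K_L$ are those of $B_V-I$, so the second term is $\tr\psi(B_V)$. Thus $2\calL(L)=\Phi(V)$ up to a constant. For $V=\bbR^N$ we have $K_L=K$ and $\calL(L)=\log p(y)$, which gives the first equality in \eqref{eq:split}. Completing the square in \eqref{eq:q} gives the second.

If $W^\top W\ne I$, take an $M$-dimensional $V$ containing the columns of $W$. Then $WW^\top\preceq\Pi_V$ and the traces differ, so features spanning $V$ are strictly better than $L$. Finally, $\Phi$ attains its maximum because the set of $M$-dimensional subspaces is compact.
\end{proof}

\section{Proofs of Section \ref{sec:value}: An Exact Formula for the Least Divergence}\label{supp:value}
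Call a pair $(B,b)$ on a $d$-dimensional Euclidean space \emph{generic} if $B\succ I$ and no eigenvector of $B$ is orthogonal to $b$. For $d=N$ this agrees with genericity of the data. For such a pair and $s<1/\beta_1$, write $u=u_s$ and
\begin{align*}
G(z)\coloneqq\ip u{(B-zI)^{-1}u}.
\end{align*}
Since $I-sB=(1-sz)I-s(B-zI)$, we have
\begin{align}
\ip b{(B-zI)^{-1}b}=(1-sz)G(z)-s\|u\|^2.\label{eq:gG}
\end{align}
Three standard facts are used.
\begin{enumerate}
\item[(F1)] We have $\det(B-tuu^\top-zI)=\det(B-zI)(1-tG(z))$. For a generic pair and $t>0$, the eigenvalues of $B-tuu^\top$ are the solutions of $G(z)=1/t$, and
\begin{align*}
\beta_1>\lambda_1>\beta_2>\dots>\beta_d>\lambda_d.
\end{align*}
They are smooth in $t$, with $\partial_t\lambda_j<0$ and $\sum_j\partial_t\lambda_j=-\|u\|^2$. The smallest takes every value in $(-\infty,\beta_d)$ \citep{golub1973,bunch1978}.
\item[(F2)] If $(B,w)$ is generic, the $d-1$ zeros of $z\mapsto\ip w{(B-zI)^{-1}w}$ are the eigenvalues of the compression $B_{w^\perp}$ \citep{golub1973}.
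\item[(F3)] Let $n_+$ count positive eigenvalues. If a symmetric block matrix has an invertible diagonal block, then its $n_+$ is that of the block plus that of the Schur complement \citep{haynsworth1968}.
\end{enumerate}

\subsection*{A scalar identity}
For $z<\beta_d$ put $\gamma_s(z)\coloneqq\ip u{B^{-1}(B-zI)^{-1}u}$. This function is positive and has positive derivative. Given $t>0$, define
\begin{align*}
r\coloneqq\lambda_d,\qquad\gamma\coloneqq\gamma_s(r),\qquad\omega\coloneqq r\gamma,\qquad\Gamma\coloneqq r(\gamma-1)-\log\gamma.
\end{align*}
The resolvent identity gives $\omega=G(r)-G(0)$. Together with \eqref{eq:gG} at $z=0$, this yields
\begin{align}
\omega=1/t-G(0)=1/t-s\|u\|^2-\ip b{B^{-1}b}.\label{eq:omega}
\end{align}

\begin{lemma}\label{lem:identity}
Let $(B,b)$ be generic in dimension $d$, let $s<1/\beta_1$ and let $t>0$.
\begin{enumerate}
\item $\Psi_d(s,t)=\ip b{B^{-1}b}+\tr\psi(B)+\Gamma$.
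\item $\partial_t\Gamma=-c_1(\gamma-1)-c_2(\omega-1)$ for some $c_1,c_2>0$ depending on $s,t$.
\item If $(\gamma-1)(\omega-1)\le0$, then $\Gamma\le0$.
\item If $\gamma_s(1)=1$, then $\Gamma\ge0$, with equality only if $r=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute
\begin{align}
1-tG(z)=t\big(G(r)-G(z)\big)=t(r-z)\ip u{(B-zI)^{-1}(B-rI)^{-1}u}\label{eq:factor}
\end{align}
into the determinant formula of (F1), cancel the factor $r-z$ and set $z=0$. This gives $\prod_{j<d}\lambda_j=t\gamma\det B$. Also $\sum_{j<d}\lambda_j=\tr B-t\|u\|^2-r$. Hence
\begin{align*}
\sum_{j<d}\psi(\lambda_j)=\tr\psi(B)+1-t\|u\|^2-r-\log t-\log\gamma.
\end{align*}
Adding $(t-s)\|u\|^2+1/t-1+\log t$ and using \eqref{eq:omega} proves the first statement. The second follows from $\partial_tr<0$ and
\begin{align*}
\frac{d\Gamma}{dr}=(\gamma-1)+\frac{\gamma_s'(r)}\gamma(\omega-1).
\end{align*}
For the last two statements, direct expansion shows
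\begin{align*}
\Gamma=\frac{(\gamma-1)(\omega-1)}\gamma-\psi(1/\gamma)=(r-1)(\gamma-1)+\psi(\gamma).
\end{align*}
The first expression gives the third statement. If $\gamma_s(1)=1$, then $\gamma-1$ has the same sign as $r-1$, so the second expression gives the fourth.
\end{proof}

\subsection*{Comparison with a subspace}
In the next four lemmas $(B,b)$ is generic on $\bbR^N$ and $1\le M\le N$. A superscript $V$ means that a quantity is formed from $(B_V,b_V)$ with the same $s$ and $t$. In particular $u^V=(I-sB_V)^{-1/2}b_V$, which is in general not the projection of $u$.

\begin{lemma}\label{lem:compare}
Let $s<1/\beta_1$, and let $V$ be an $M$-dimensional subspace containing $v\coloneqq(I-sB)^{-1}b$. Then $\|u^V\|=\|u\|$ and $\lambda_j^V\le\lambda_j$ for all $t>0$ and $j\le M$. Consequently $\Psi_M^V(s,t)\le\Psi_M(s,t)$, with equality if and only if $\lambda_j^V=\lambda_j$ for all $j<M$.
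\end{lemma}

\begin{proof}
There is nothing to prove if $M=N$, so let $M<N$. Projecting $(I-sB)v=b$ gives $(I-sB_V)v=b_V$. Hence $\|u^V\|^2=\ip{b_V}v=\ip bv=\|u\|^2$.

Take $z\in(1,\beta_1)$ that is an eigenvalue of neither $B$ nor $B_V$, and note that $1-sz>0$. Consider
\begin{align*}
Z=\begin{bmatrix}B-zI&b\\b^\top&(1-sz)/t-s\|u\|^2\end{bmatrix},\qquad
Z'=\begin{bmatrix}B-zI&u\\u^\top&1/t\end{bmatrix}.
\end{align*}
By \eqref{eq:gG} the Schur complements of $B-zI$ are $(1-sz)(1/t-G(z))$ and $1/t-G(z)$, which have the same sign. Applying (F3) to these blocks, and then to the corner of $Z'$, gives
\begin{align*}
n_+(Z)=n_+(Z')=1+\#\{j:\lambda_j>z\}.
\end{align*}
This calculation does not use genericity, so it also holds for $(B_V,b_V)$. Because $\|u^V\|=\|u\|$, the matrix $Z^V$ is the compression of $Z$ to $V\oplus\bbR$, and so $n_+(Z^V)\le n_+(Z)$. Therefore
\begin{align*}
\#\{j:\lambda_j^V>z\}\le\#\{j:\lambda_j>z\}.
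\end{align*}
If $\lambda_j^V>\lambda_j$ for some $j\le M$, then $1<\lambda_j<\lambda_j^V\le\beta_1$, and a choice of $z$ between the two contradicts this inequality. The last claim holds because $\lambda_j^V>1$ for $j<M$, by interlacing with the eigenvalues of $B_V\succ I$.
\end{proof}

\subsection*{Every value of $J$ is achieved or exceeded}
\begin{lemma}\label{lem:convex}
For $s<1/\beta_1$, the function $\Psi_M(s,\cdot)$ is strictly convex on $(0,1]$. At $t=t(s)$, either $\partial_t\Psi_M=0$ and $\omega\le1$, or $\partial_t\Psi_M\ge0$ and $\omega=1$.
\end{lemma}

\begin{proof}
A symmetric convex function of the eigenvalues of a symmetric matrix is a convex function of the matrix \citep{davis1957}. Apply this to $x\mapsto\max_{|\mathcal I|=M-1}\sum_{i\in\mathcal I}\psi(\max\{x_i,1\})$ to see that the sum in \eqref{eq:Psi} is convex in $t$. The second derivative of $\psi(1/t)$ is $(2-t)/t^3$, which gives strict convexity.

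By (F1), $\partial_t\Psi_M(s,1)=\|u\|^2+\sum_{j<M}\psi'(\lambda_j)\partial_t\lambda_j>0$. Hence $t(s)$ is either stationary or equal to $t_0(s)$. By \eqref{eq:omega}, $\omega\le1$ for $t\ge t_0(s)$, with equality at $t_0(s)$.
\end{proof}

In the coordinates of Section \ref{sec:setting}, the feature $R_\rho$ with $\rho=\sigma^2(1-\lambda)$ is the vector $(B-\lambda I)^{-1}b$. Thus, with the eigenvalues taken at $t=t(s)$,
\begin{align*}
V_s=\spn\{v,v_1,\ldots,v_{M-1}\},\qquad v=(I-sB)^{-1}b,\qquad v_j\coloneqq(B-\lambda_jI)^{-1}b.
\end{align*}
The polynomial $\pi(z)\coloneqq(1-sz)\prod_{j<M}(z-\lambda_j)$ has simple zeros, none of which is an eigenvalue of $B$. Partial fractions give, also when $s=0$,
\begin{align}
V_s=\{\varphi(B)\pi(B)^{-1}b:\ \varphi\text{ a polynomial of degree less than }M\}.\label{eq:rational}
\end{align}
A non-zero $\varphi$ of this kind cannot vanish at all $N$ eigenvalues of $B$. Genericity then implies $\dim V_s=M$.

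\begin{lemma}\label{lem:lower}
For every $s<1/\beta_1$ we have $\Phi(V_s)\ge J(s)$.
\end{lemma}

\begin{proof}
Write $V=V_s$ and $t=t(s)$. Conjugating $B_V-tu^V(u^V)^\top$ by $(I-sB_V)^{1/2}$ gives the operator $T\coloneqq B_V-tb_Vv^\top$ on $V$. We have $(B_V-\lambda_jI)v_j=b_V$ and $t\ip v{v_j}=tG(\lambda_j)=1$, so $Tv_j=\lambda_jv_j$ for $j<M$. Lemma \ref{lem:compare} gives $\lambda_M^V\le\lambda_M$, and $\lambda_M$ is smaller than all these eigenvalues. Hence $\lambda_j^V=\lambda_j$ for $j<M$, and the eigenvalues of $T$ are simple.

Next we check that $(B_V,b_V)$ is generic. Suppose that $0\ne f\in V$ satisfies $B_Vf=\mu f$ and $f\perp b_V$. Then $f\perp v$, so $Tf=\mu f$. If $\mu=\lambda_j$ for some $j<M$, then $f$ is a multiple of $v_j$, contradicting $\ip v{v_j}\ne0$. Otherwise $(\mu-\lambda_j)\ip f{v_j}=\ip f{b_V}=0$ shows that $f$ is orthogonal to all of $V$, which is again impossible.

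Lemma \ref{lem:identity} therefore applies on $V$, and gives $\Psi_M^V=\Phi(V)+\Gamma^V$. By Lemma \ref{lem:compare}, the smooth function $\Psi_M(s,\cdot)-\Psi_M^V(s,\cdot)$ is non-negative on $(0,\infty)$ and vanishes at $t$. So at $t$,
\begin{align*}
J(s)=\Phi(V)+\Gamma^V,\qquad\partial_t\Gamma^V=\partial_t\Psi_M.
\end{align*}
By the third statement of Lemma \ref{lem:identity}, it suffices to show $(\gamma^V-1)(\omega^V-1)\le0$. If $\partial_t\Psi_M=0$, this follows from the second statement. In the other case of Lemma \ref{lem:convex}, equations \eqref{eq:omega} and \eqref{eq:q} give
\begin{align*}
\omega^V=\omega+q(\bbR^N)-q(V)\ge1.
\end{align*}
The second statement and $\partial_t\Gamma^V\ge0$ then force $\gamma^V\le1$.
\end{proof}

\subsection*{Every optimal space determines a value of $s$}
\begin{lemma}\label{lem:upper}
Let $V$ maximise $\Phi$ in dimension $M$. Then there is $s<1/\beta_1$ such that
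\begin{enumerate}
\item $\Phi_M\le\Psi_M(s,t)$ for all $t>0$;
\item $J(s)=\Phi_M$ and $V=V_s$;
\item $\|u_s\|\le\beta_1$ and $\delta_-\le1/\beta_1-s\le\delta_+$, with $\delta_\pm$ as in \eqref{eq:range}.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Stationarity.} Put $m=B_V^{-1}b_V$, $p=(B_V-I)^{-1}b_V$ and $\zeta=b-Bm\in V^\perp$. Let $A=(I-\Pi_V)B|_V$. For a linear map $X\colon V\to V^\perp$, the map $I+\eta X$ is an isometry on $V$ up to $O(\eta^2)$. To first order in $\eta$, moving to the space $(I+\eta X)V$ changes $b_V$ by $\eta X^\top b$ and $B_V$ by $\eta(X^\top A+A^\top X)$. Optimality therefore gives
\begin{align*}
\ip{Xm}\zeta+\tr\big[(I-B_V^{-1})X^\top A\big]=0\quad\text{for all }X.
\end{align*}
Hence $\zeta m^\top+A(I-B_V^{-1})=0$, which means $A=-\zeta p^\top$. Using also $b=Bm+\zeta$, we obtain
\begin{align}
Bf=B_Vf-\ip pf\zeta\quad(f\in V),\qquad b=b_V+(1-\ip pm)\zeta.\label{eq:stationary}
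\end{align}
An eigenvector of $B_V$ orthogonal to $b_V$ would be orthogonal to $p$. By \eqref{eq:stationary} it would then be an eigenvector of $B$ orthogonal to $b$. So $(B_V,b_V)$ is generic.

\emph{Choice of $s$.} As $s$ runs over $(-\infty,1/\beta_1^V)$, the quantity
\begin{align*}
\gamma_s^V(1)=\ip{b_V}{(I-sB_V)^{-1}B_V^{-1}(B_V-I)^{-1}b_V}
\end{align*}
increases from $0$ to $\infty$. Choose $s$ with $\gamma_s^V(1)=1$, and put $v=(I-sB_V)^{-1}b_V\in V$. Since $m+sv=B_V^{-1}v$, we have
\begin{align}
\ip pm+s\ip pv=\gamma_s^V(1)=1.\label{eq:normal}
\end{align}
By \eqref{eq:stationary} it follows that $(I-sB)v=b_V+s\ip pv\zeta=b$.

\emph{The bound $s<1/\beta_1$.} This is clear if $\beta_1^V=\beta_1$, so suppose $\beta_1^V<\beta_1$. Let $a$ be the leading unit eigenvector of $B$, with its sign chosen so that $\ip ab>0$. The reflection $H=I-2aa^\top$ commutes with $B$, so $B_{HV}$ and $B_V$ have the same eigenvalues. Testing \eqref{eq:q} for $HV$ at $Hm$ gives
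\begin{align*}
\Phi(HV)\ge\Phi(V)-4\ip ab\ip am.
\end{align*}
Global optimality of $V$ thus implies $\ip am\ge0$. Now take the inner product of the first identity in \eqref{eq:stationary} with $a$, for $f=(\beta_1I-B_V)^{-1}g$. This gives
\begin{align*}
\ip ag=-\ip a\zeta\ip p{(\beta_1I-B_V)^{-1}g}\qquad(g\in V).
\end{align*}
For both $g=m$ and $g=v$, the last factor is a positive definite quadratic form evaluated at $b_V\ne0$. Hence $\ip av\ge0$ as well. Since $(1-s\beta_1)\ip av=\ip ab>0$, we conclude that $s<1/\beta_1$.

\emph{The first statement.} The fourth statement of Lemma \ref{lem:identity} on $V$, followed by Lemma \ref{lem:compare}, gives for all $t>0$
\begin{align}
\Phi_M=\Phi(V)\le\Psi_M^V(s,t)\le\Psi_M(s,t).\label{eq:chain}
\end{align}

\emph{The second statement.} At $t=t(s)$ the right side of \eqref{eq:chain} is at most $\Phi(V_s)\le\Phi_M$, by Lemma \ref{lem:lower}. So $J(s)=\Phi_M$ and both inequalities are equalities. This means that $r^V=1$ and $\lambda_j^V=\lambda_j$ for $j<M$. In particular $G^V(\lambda_j)=G^V(1)=1/t$, and (F1) allows us to define $g_j=(B_V-\lambda_jI)^{-1}b_V\in V$. Since $g_j+sv=(1-s\lambda_j)(B_V-\lambda_jI)^{-1}v$, we get
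\begin{align*}
\ip p{g_j+sv}=(1-s\lambda_j)\frac{G^V(\lambda_j)-G^V(1)}{\lambda_j-1}=0.
\end{align*}
Equations \eqref{eq:stationary} and \eqref{eq:normal} now give $(B-\lambda_jI)g_j=b_V+s\ip pv\zeta=b$. Thus $v_j=g_j\in V$ for all $j<M$, and $V=V_s$.

\emph{The third statement.} The equation $\gamma_s^V(1)=1$ and $\|u^V\|=\|u\|$ imply
\begin{align*}
\beta_N(\beta_N-1)\le\|u\|^2\le\beta_1(\beta_1-1).
\end{align*}
Put $\delta=1/\beta_1-s$. In an eigenbasis of $B$ we have $\|u\|^2=\sum_ib_i^2/(\beta_i(1/\beta_i-s))$, and so $b_1^2/(\beta_1\delta)\le\|u\|^2\le\|b\|^2/\delta$. Combining these bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
For generic data, Lemma \ref{lem:lower} gives $\min_{t>0}\Psi_M(s,t)\le J(s)\le\Phi_M$ for every $s$. Lemma \ref{lem:upper} provides an $s$ for which both are equalities. Together with Lemma \ref{lem:convex}, this proves both statements in the generic case.

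Now let $B\succ I$ and $b$ be arbitrary. The value $\Phi_M$ is continuous in $(B,b)$, being a maximum of a continuous function over a fixed compact set. The function $\Psi_M$ is continuous in $(B,s,u,t)$. It tends to infinity as $t\to0$ or $t\to\infty$, so the inner minimum exists.

Let $(s,u)\in\calA$. Choose generic pairs $(B_n,u_n)\to(B,u)$ and numbers $s_n\to s$ with $I-s_nB_n\succ0$. Put $b^{(n)}=(I-s_nB_n)^{1/2}u_n$. The pairs $(B_n,b^{(n)})$ are generic and converge to $(B,b)$. The corresponding points $t(s_n)$ lie in $[(1+\|u_n\|^2)^{-1},1]$, so a subsequence converges to some $t>0$. Lemma \ref{lem:lower} gives $\Psi_M(s,u,t)\le\Phi_M$ in the limit.

Conversely, take any generic pairs converging to $(B,b)$, and let $(s_n,u_n)$ be the points supplied by Lemma \ref{lem:upper}. They are bounded by its third statement, so a subsequence converges to some $(s,u)\in\calA$. Its first statement gives $\Psi_M(s,u,t)\ge\Phi_M$ for all $t>0$ in the limit.
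\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
At every $(s,u,t)$ we have $\Psi_{M+1}-\Psi_M=\psi(\lambda_M)\in[\psi(\beta_{M+1}),\psi(\beta_M)]$. Uniform bounds are preserved by the minimum and maximum in \eqref{eq:main}. The resulting intervals for successive values of $M$ are ordered, which gives convexity.
\end{proof}

\section{Proof of Section \ref{sec:features}: Optimal Features and Kernel Ridge Regression}\label{supp:features}
\begin{proof}[Proof of Theorem \ref{thm:features}]
If $s$ maximises $J$, then $\Phi(V_s)\ge J(s)=\Phi_M$ by Lemma \ref{lem:lower}, so $V_s$ is optimal. Lemma \ref{lem:upper} shows that every optimal space arises in this way. This proves the first statement.

For the second statement, the locations of the $\rho_j$ follow from \eqref{eq:rho}, the bound $s<1/\beta_1$ and the strict interlacing in (F1). If a vector in \eqref{eq:rational} were an eigenvector of $B$, then $\varphi$ would vanish at $N-1\ge M$ points and would be zero. If it were $B^{-1}b$, then $z\varphi(z)-\pi(z)$ would vanish at $N$ points. This polynomial has degree at most $M<N$, so it would be zero, contradicting $\pi(0)\ne0$.

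For the third statement put $t=t(s)$, $\lambda_0=1/s$ and $v_0=(B-\lambda_0I)^{-1}b$. The features are then $v_0,\ldots,v_{M-1}$. The two matrices in question have entries $\ip{v_i}{v_j}$ and $\ip{v_i}{Bv_j}$. By \eqref{eq:gG},
\begin{align*}
\ip b{v_j}=(1-s\lambda_j)/t-s\|u\|^2,\qquad j=0,\ldots,M-1,
\end{align*}
because $G(\lambda_j)=1/t$ for $j\ge1$ and $1-s\lambda_0=0$. For $i\ne j$ the resolvent identity gives
\begin{align*}
\ip{v_i}{v_j}=\frac{\ip b{v_i}-\ip b{v_j}}{\lambda_i-\lambda_j}=-\frac st.
\end{align*}
Since $Bv_j=b+\lambda_jv_j$, it follows that $\ip{v_i}{Bv_j}=1/t-s\|u\|^2-(s/t)(\lambda_i+\lambda_j)$ for $i\ne j$. These are the off-diagonal entries of a matrix of rank at most two.
\end{proof}

\section{Proof of Section \ref{sec:algorithm}: Global Optimisation of the Features}\label{supp:algorithm}
\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Let $s^*$ be supplied by Lemma \ref{lem:upper}. By its third statement there is a grid point $s$ with
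\begin{align*}
1\le\frac{1/\beta_1-s}{1/\beta_1-s^*}\le e^h.
\end{align*}
The same bounds hold with any $\beta_i$ in place of $\beta_1$. Hence $u_{s^*}=\Theta u_s$, where $\Theta$ is a positive definite function of $B$ satisfying $I\preceq\Theta^2\preceq e^hI$.

Let $t=t(s)$, and let $r$ be the smallest eigenvalue of $B-tu_su_s^\top$. By (F1) we can choose $t^*>0$ so that $B-t^*u_{s^*}u_{s^*}^\top$ has the same smallest eigenvalue $r$. Starred quantities are evaluated at $(s^*,t^*)$ and unstarred ones at $(s,t)$, all on $\bbR^N$. Put $S=\sum_{j=M}^{N-1}\psi(\lambda_j)$. The first statement of Lemma \ref{lem:identity} gives the identity
\begin{align}
\Phi(\bbR^N)-\Psi_M=S-\Gamma.\label{eq:tail}
\end{align}
By Lemma \ref{lem:lower} with $J(\widehat s)\ge J(s)$, and by the first statement of Lemma \ref{lem:upper},
\begin{align}
2\Delta(L(\widehat s))\le S-\Gamma,\qquad S^*-\Gamma^*\le2\Delta_M.\label{eq:ends}
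\end{align}
Three estimates connect these inequalities.

First, $\Gamma\le0$. If $\omega=1$, this is the third statement of Lemma \ref{lem:identity}. Otherwise Lemma \ref{lem:convex} gives $\omega<1$ and $\partial_t\Psi_M=0$. By \eqref{eq:tail} and (F1) we then have $\partial_t\Gamma=\partial_tS\le0$. The second statement of Lemma \ref{lem:identity} forces $\gamma\ge1$, and the third applies again.

Secondly, $\Gamma^*-\Gamma\le h^2$. Since $r$ is common to both points, $\gamma^*=e^\eta\gamma$ for some $\eta\in[0,h]$. Using $\omega\le1$ and $h\le1$,
\begin{align*}
\Gamma^*-\Gamma=\omega(e^\eta-1)-\eta\le e^\eta-1-\eta\le h^2.
\end{align*}

Thirdly, $S\le e^{2h}S^*$. Put $w=(B-rI)^{-1/2}u_s$. By \eqref{eq:factor} and (F2), the numbers $\lambda_1,\ldots,\lambda_{N-1}$ are the eigenvalues of the compression of $B$ to $w^\perp$. Their starred versions are those of the compression to $(\Theta w)^\perp$. The matrix $\Theta$ maps $(\Theta w)^\perp$ onto $w^\perp$, and for $f\ne0$
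\begin{align*}
\frac{\ip{\Theta f}{(B-I)\Theta f}}{\|\Theta f\|^2}\le e^h\,\frac{\ip f{(B-I)f}}{\|f\|^2}.
\end{align*}
The Courant-Fischer theorem gives $\lambda_j-1\le e^h(\lambda_j^*-1)$ for $j<N$. The function $\psi(1+x)/x^2=\int_0^1\tau(1+x\tau)^{-1}d\tau$ is decreasing in $x>0$, so $\psi(\lambda_j)\le e^{2h}\psi(\lambda_j^*)$. Summing proves the estimate.

Combining the three estimates,
\begin{align*}
S-\Gamma\le e^{2h}(S^*-\Gamma)\le e^{2h}(S^*-\Gamma^*+h^2),
\end{align*}
and the theorem follows from \eqref{eq:ends}.
\end{proof}

\end{document}
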